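# The Price of Ignoring Lagged Covariances in Spatiotemporal Covariance Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatiotemporal covariance filters process a multivariate time series through its lag-zero covariance matrix and rely on temporal memory in place of the lagged covariances. Such a filter must forecast each principal component from its own past, and it is known to be optimal when the dynamics do not couple the components. We determine what it loses when they do. For any vector autoregression whose transition matrix does not amplify energy, we prove that the loss is controlled by the lag-zero spectrum alone. With noise variance $\sigma^2$, the error on the $i$-th component exceeds the optimum by a factor of at most $\prod_{j\ne i}(1+\sigma^2/|\lambda_i-\lambda_j|)$, however slowly the process mixes. For spectra with gaps of at least $2\sigma^2$, we find the worst-case error exactly for the first and last components, and up to an absolute constant for all others. This reveals a threshold. Gaps of $g\sigma^2$ with $g\ge2$ guarantee an error of order $\sigma^2(\lambda_i/\sigma^2)^{2/g}$ in any dimension, the exponent is optimal, and at $g=2$ a constant fraction of the variance can remain unpredictable. We also give guarantees for filters with finite memory and Lipschitz responses.

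## 1 Introduction

Covariance matrices are a convenient substitute for the unknown graph behind a multivariate time series. Building on covariance neural networks [14], Cavallo, Sabbaqi and Isufi [4] introduced the SpatioTemporal coVariance Filter (STVF), which applies a polynomial of the lag-zero covariance to each of the last $T$ samples and adds the results. Unlike temporal principal component analysis (PCA), the STVF never forms covariances between different times. Its authors argue that temporal memory makes up for them, and they support this with experiments on networks of such filters. A later architecture reintroduces the lagged covariances on the grounds that they carry essential information [3].

However, neither work quantifies what is lost without them, and there is reason to expect a large loss. An STVF is diagonal in the PCA basis, so it cannot use one principal component to predict another. Although the components are uncorrelated at lag zero, they can drive each other strongly, as in transport and wave phenomena. We therefore ask whether the lag-zero covariance can itself certify that the lagged covariances are dispensable.

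For dissipative linear dynamics it can, and the certificate is a product over its eigenvalue gaps. These gaps make PCA unstable, and they are absent from the STVF stability bound in [4]. They turn out to govern the accuracy of the filter.

**Contributions.** We establish three results.

- **(C1) A bound from the lag-zero spectrum.** We bound the forecasting error of the STVF using only the eigenvalue gaps and the noise level (Theorem 1). A version of the bound holds for Lipschitz filters of finite memory, even with repeated eigenvalues (Proposition 1).
- **(C2) The worst case for each component.** For separated spectra we determine the worst-case error up to an absolute constant, and exactly at both ends of the spectrum (Theorem 2). This gives the optimal exponent $2/g$ (Corollary 1).
- **(C3) The worst case for the whole series.** We construct one process that is hard for all components at once. It determines the worst-case sum of log-errors within a factor of two (Theorem 3).

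## 2 Related Works

Our question connects covariance filters with decoupled forecasting and Granger causality.

**Covariance filters.** The theory of these filters has concentrated on stability to estimation errors [4,14] and on transferability [13]. The Kronecker architecture in [3] uses lagged covariances, comes with a spectral and a stability analysis, and is compared with the lag-zero model empirically. We study the error that remains when the covariance is known exactly.

**Decoupled forecasting.** The closest result is that of Isufi, Loukas, Perraudin and Leus [10]. When the coefficients of an autoregression are graph filters, they show that it splits into scalar recursions, one per graph frequency, and that graph filters forecast it optimally. The work in [5] searches for a linear transformation that makes subseries uncorrelated at all lags. In climate science, principal components are known to coincide with dynamical modes only under special conditions [11]. We assume no such decoupling.

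**Granger causality.** The logarithm of our error ratio is Geweke's measure of causality [6] from the other principal components to a given one. For known dynamics it can be computed from a Riccati equation [1]. The work in [2] shows that correlation between source and receiver attenuates this measure, a mechanism that is absent for principal components. We are not aware of an earlier bound in terms of covariance eigenvalue gaps, or of a worst-case characterization for a prescribed spectrum. The classical tools we use are stated in Appendix A.

## 3 Problem Formulation

We consider a zero-mean stationary series $x_t\in\mathbb R^N$ under two assumptions.

**As. 1.** The series satisfies $x_{t+1}=Ax_t+w_{t+1}$, where $A$ has spectral radius below one and $w_t$ is white noise with covariance $\sigma^2I$.

**As. 2.** The dynamics are dissipative: $\|A\|\le1$ in spectral norm.

As. 2 covers damped rotations and damped doubly stochastic averaging on directed graphs. It requires neither symmetry nor normality of $A$, and it imposes no stability margin. **We rescale so that $\sigma=1$.** All eigenvalues and errors are thus measured in units of the noise variance.

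The lag-zero covariance $C$ satisfies
$$C=ACA^\top+I. \tag{1}$$
We denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_N\ge1$, its orthonormal eigenvectors by $v_i$, and its gaps by $d_{ij}=|\lambda_i-\lambda_j|$. The spectrum is *$g$-separated* if $d_{ij}\ge g$ for all $i\ne j$.

**Definition 1 (STVF forecast, after [4]).** An STVF with memory $T$, order $K$ and real coefficients $h$ produces
$$\hat x_{t+1}=\sum_{t'=0}^{T-1}h_{t'}(C)\,x_{t-t'},\qquad h_{t'}(\lambda)=\sum_{k=0}^Kh_{kt'}\lambda^k .$$
Its error on the $i$-th component is $\mathcal E_i(h)=\mathbb E\big[(v_i^\top(x_{t+1}-\hat x_{t+1}))^2\big]$. We write $\mathcal E_i^\star$ for the infimum over $T$, $K$ and $h$.

The mean squared error is $\sum_i\mathcal E_i(h)$. If the eigenvalues are distinct, one filter approaches all the $\mathcal E_i^\star$ simultaneously, by polynomial interpolation.

**Relation to lagged covariances.** The lag-one covariance is $AC$, so together with $C$ it determines the optimal linear forecast $Ax_t$. This forecast has error $1$ on every component, whereas forecasting zero has error $\lambda_i$. Hence $1\le\mathcal E_i^\star\le\lambda_i$, and $\mathcal E_i^\star$ is the factor paid for filtering with $C$ only.

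*Remark 1.* The coefficients $h$ are fitted to the process, as in training, so they may depend on $A$. Our bounds on their error do not.

## 4 Forecasting Analysis

We first allow arbitrary memory and then restrict the filter.

### 4.1 Error of the spatiotemporal covariance filter

Let $\kappa(d)=1+1/d$ for $d>1/4$, and $\kappa(d)=5$ for $d\le1/4$.

**Theorem 1.** *Let As. 1–2 hold. For every $\epsilon>0$ there is an STVF such that, for all $i$,*
$$\mathcal E_i(h)\le\prod_{j\ne i}\kappa(d_{ij})+\epsilon .$$
*In particular, every simple eigenvalue satisfies*
$$\mathcal E_i^\star\le\prod_{j\ne i}\Big(1+\frac1{|\lambda_i-\lambda_j|}\Big). \tag{2}$$

*Proof.* See Appendix B.

Three features of this bound deserve comment.

*Signal strength.* The bound is unchanged when all eigenvalues are shifted by the same amount. The filter is therefore near-optimal whenever $\sum_{j\ne i}1/d_{ij}$ is small, even if the gaps are tiny relative to the eigenvalues.

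*Dimension.* The size $N$ enters only through the gaps. For $\lambda_j=2^{N-j}$, the sum of inverse gaps at the eigenvalue $2^k$ is at most $(k+1)2^{1-k}$. Then (2) gives $\sum_i\mathcal E_i^\star\le N+26$, against an optimum of $N$ and a total variance of $2^N-1$.

*Noise distribution.* Only second moments matter. The proof also covers any noise covariance $Q\preceq I$.

### 4.2 Finite memory and Lipschitz responses

The stability analysis in [4] requires Lipschitz responses, so close eigenvalues must be treated alike. This is compatible with a bound of the same form. Let $m$ be the largest number of eigenvalues, with multiplicity, in a closed interval of length $1/2$. Let $B_i=\prod_{j\ne i}\kappa(d_{ij}-1/4)$.

**Proposition 1.** *Let As. 1–2 hold and let $T\ge1$.*

*(a) If the eigenvalues are distinct, some STVF with memory $T$ and order $K\le N-1$ has $\mathcal E_i(h)\le\mathcal E_i^\star(\det C)^{1/(T+1)}$ for all $i$.*

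*(b) For any spectrum, if $T\ge m\log_2\det C$, some STVF with memory $T$ has $\mathcal E_i(h)\le3mB_i$ for all $i$. Its response $\lambda\mapsto(h_{t'}(\lambda))_{t'}$ can be taken $13\max_i\sqrt{B_i}$-Lipschitz in $\ell_2$ on any prescribed compact interval containing the spectrum.*

*Proof.* See Appendix C.

**Comparison with the PCA bound.** The PCA stability bound [4, Proposition 1] diverges as soon as one gap closes. In contrast, each close eigenvalue contributes at most a factor $5$ to $B_i$. The required memory grows only logarithmically with the signal strength.

## 5 Worst-Case Analysis

We now fix $C\succeq I$ and let the dynamics vary. We call $A$ *admissible* if it satisfies As. 1–2 and (1). We write $\mathcal W_i$ for the supremum of $\mathcal E_i^\star$ over admissible $A$. The eigenvalues below and above $\lambda_i$ contribute through
$$\Pi_i^-=\prod_{j>i}\Big(1+\frac1{d_{ij}}\Big),\qquad \Pi_i^+=\prod_{j<i}\Big(1+\frac1{d_{ij}}\Big)\Big(1-\frac1{\lambda_j}\Big).$$

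### 5.1 Worst case for one component

**Theorem 2.** *If the spectrum of $C$ is $2$-separated, then for every $i$*
$$\frac1{288}\,\Pi_i^-\Pi_i^+\le\mathcal W_i\le\frac\pi2\,\Pi_i^-\Pi_i^+ .$$
*Moreover, $\mathcal W_1=\Pi_1^-$ and $\mathcal W_N=\Pi_N^+$.*

*Proof.* See Appendix D.

Thus (2) is attained for the leading component. For the other components, the only correction beyond a constant is the factor $1-1/\lambda_j$, which discounts eigenvalues far above $\lambda_i$. This discount removes the dimension from the bound.

**Corollary 1.** *Let $g\ge2$. Every $g$-separated spectrum has $\mathcal W_i\le5\lambda_i^{2/g}$ for all $i$. Conversely, if $N=2n+1$ and $\lambda_j=1+g(N-j)$, the middle component has $\mathcal W_i\ge\lambda_i^{2/g}/1500$.*

*Proof.* The $k$-th neighbor of $\lambda_i$ on either side is at distance at least $gk$. Each factor of $\Pi_i^+$ equals $1+(\lambda_i-1)/(d_{ij}(d_{ij}+\lambda_i))$. Hence
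$$\log\Pi_i^-\le\frac1g\sum_{1\le k\le\lambda_i}\frac1k,\qquad \log\Pi_i^+\le\frac1g\sum_{k\ge1}\frac{\lambda_i}{k(k+\lambda_i)} .$$
Both sums are at most $1+\log\lambda_i$, and $\pi e/2<5$. For the converse, $1+1/(gk)\ge(1+1/k)^{1/g}$ and $\prod_{j<i}(1-1/\lambda_j)\ge1/2$. These give $\Pi_i^-\Pi_i^+\ge\frac12(n+1)^{2/g}\ge\frac12(\lambda_i/g)^{2/g}\ge\lambda_i^{2/g}/5$. ∎

A gap of twice the noise variance is therefore critical. For $g>2$, the filter predicts all but a vanishing fraction of every strong component. At $g=2$, a fixed fraction can resist every STVF, whatever its memory.

### 5.2 Worst case for all components

The hard process in Theorem 2 depends on the component. The next result uses a single process.

**Theorem 3.** *If the spectrum of $C$ is $1$-separated, some admissible $A$ has $\mathcal E_i^\star\ge\Pi_i^-$ for all $i$. Consequently, with $\Gamma=\sum_{i<j}\log(1+1/d_{ij})$,*
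$$\Gamma\le\sup_{A\text{ admissible}}\ \sum_i\log\mathcal E_i^\star\le2\Gamma .$$

*Proof.* See Appendix E.

For equally spaced eigenvalues with gap $g\ge1$, the worst-case ratio of the best STVF's mean squared error to the optimal one thus lies between $N^{1/g}/2$ and $(eN)^{2/g}$. Lagged covariances can therefore be worth a polynomial factor in $N$. We do not determine the exact exponent for this total.

## 6 Examples

Two closed-form examples show that memory and dissipation are both needed. They take $C=\Lambda$ diagonal and $A=(\Lambda-I)^{1/2}U\Lambda^{-1/2}$ with $U$ orthogonal, which satisfies (1).

**Role of memory.** Let $N=2$ and $d=d_{12}\ge1$, and let $U$ rotate by $\arcsin(1/d)$. Then $A$ is admissible. With $T=1$, the best error on the first component is
$$\lambda_1(1-A_{11}^2)=1+(\lambda_1-1)/d^2 .$$
For $\lambda_1=10001$ and $d=10$ this equals $101$, whereas (2) gives $\mathcal E_1^\star\le1.1$. The coupling between the components matters greatly here, and memory recovers almost all of its effect.

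**Role of dissipation.** Let $U$ be a cyclic permutation, so that As. 2 may fail. Formula (8) in Appendix D gives
$$\mathcal E_i^\star=\lambda_i\Big(1-\prod_j(1-1/\lambda_j)\Big).$$
If $\lambda_N=1$, no STVF improves on forecasting zero, however large the gaps are.

## 7 Conclusion

For dissipative autoregressions, the eigenvalue gaps of the lag-zero covariance bound the cost of ignoring all other lags. For $2$-separated spectra, they determine the worst-case cost for each component up to an absolute constant. This identifies a regime in which the design of [4] is provably adequate, and one in which lagged covariances provably help.

Our results concern linear filters on the true covariance, with orders $K$ that may be large. The lower bounds do not cover nonlinear networks, and we do not claim that Theorem 1 is sharp for large clusters of eigenvalues. These cases remain open, as does the factor of two in Theorem 3.

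## A Preliminaries

We work in the eigenbasis, so $C=\Lambda=\operatorname{diag}(\lambda_j)$. For a function on the unit circle, $\langle f\rangle$ is its mean and $\mathsf G(f)=\exp\langle\log f\rangle$ is its geometric mean. For a Hermitian matrix, $n_\pm$ count the positive and negative eigenvalues, and $\nu_k$ is the $k$-th largest eigenvalue. A contraction is a matrix of norm at most one.

**(F1) Jensen's formula.** A polynomial $p=a_0+\dots+a_nz^n$ has $\mathsf G(|p|)\ge\max(|a_0|,|a_n|)$, with equality if $n=1$. If $p$ has no zeros in the closed unit disc, then $\mathsf G(|p|)=|a_0|$.

**(F2) Szegő's theorem [7].** Let $f$ be continuous and positive with $f(\bar z)=f(z)$. The infimum of $\langle|p|^2f\rangle$ over real polynomials with $p(0)=1$ is $\mathsf G(f)$.

**(F3) Fejér–Riesz theorem [12].** A matrix trigonometric polynomial $\Psi\succ0$ of degree at most one factors on the circle as $(L_1-zL_2)^*(L_1-zL_2)$, where $L_1-zL_2$ is square and invertible on the closed disc. By (F1), $\mathsf G(\det\Psi)=|\det L_1|^2$.

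**(F4) Inertia.** Let $F=[F_1,F_2]$ have two $q\times n$ blocks, and let $X$ be an invertible Hermitian $n\times n$ matrix. Define
$$\mathcal M(F,X)=F^*F+\operatorname{diag}(-X,X),\qquad \mathcal R(F,X)=I_q-F_1X^{-1}F_1^*+F_2X^{-1}F_2^* .$$
The two Schur complements of $\begin{pmatrix}-I_q&F\\F^*&\operatorname{diag}(-X,X)\end{pmatrix}$ are $\mathcal M$ and $-\mathcal R$. Sylvester's law of inertia therefore gives
$$n_+(\mathcal M)=n+n_-(\mathcal R),\qquad n_-(\mathcal M)=n+n_+(\mathcal R)-q .$$

**(F5) Rank-one updates [8], [9, Sec. 4.3].** If $\alpha_1\ge\beta_1\ge\alpha_2\ge\dots\ge\alpha_n\ge\beta_n$, there are an orthogonal $V$ and a vector $r$ with $V^\top\operatorname{diag}(\beta)V=\operatorname{diag}(\alpha)-rr^\top$. If the inequalities are strict, $r$ and $\tilde r=Vr$ can be taken positive, and Löwner's formulas hold:
$$V_{jk}=\frac{\tilde r_jr_k}{\alpha_k-\beta_j},\qquad r_k^2=\frac{\prod_j(\alpha_k-\beta_j)}{\prod_{j\ne k}(\alpha_k-\alpha_j)},\qquad \tilde r_j^2=\frac{\prod_k(\alpha_k-\beta_j)}{\prod_{k\ne j}(\beta_k-\beta_j)} .$$

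**Spectral form of the error.** The series has spectral density $S(z)=(I-zA)^{-1}(I-zA)^{-*}$, and As. 2 gives $S\succeq I/4$. Let $f_i=S_{ii}$ and $p_\lambda(z)=1-\sum_{t'}h_{t'}(\lambda)z^{t'+1}$. Then
$$\mathcal E_i(h)=\langle|p_{\lambda_i}|^2f_i\rangle,\qquad \mathcal E_i^\star=\mathsf G(f_i). \tag{3}$$
By (F1), $\mathsf G(|\det(I-zA)|)=1$.

## B Proof of Theorem 1

The main step bounds a spectral factor by means of an indefinite matrix $X$. It will be applied with $X^{-1}$ equal to a shifted covariance.

**Lemma 1.** *Let $F_1,F_2$ be $q\times n$ contractions such that $\Psi=(F_1-zF_2)^*(F_1-zF_2)\succ0$ on the circle. Let $X$ be Hermitian and invertible, with $\mathcal R(F,X)\succeq0$. Then $\mathsf G(\det\Psi)\le\det(I+|X|)$, where $|X|=(X^2)^{1/2}$.*

*Proof.* Take $L=[L_1,L_2]$ from (F3). Comparing coefficients gives $L_1^*L_2=F_1^*F_2$ and $L_1^*L_1+L_2^*L_2=F_1^*F_1+F_2^*F_2$. Hence $\mathcal M(F,X)=\mathcal M(L,Z)$, where
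$$Z=L_1^*L_1-F_1^*F_1+X=F_2^*F_2-L_2^*L_2+X .$$

We may assume that $Z$ is invertible. Indeed, replacing $X$ by $cX$ with $c>1$ preserves the hypothesis and makes $Z$ invertible for all but finitely many $c$, and we can then let $c\downarrow1$.

By (F4), $n_+(\mathcal M(F,X))=n$. Applying (F4) to $(L,Z)$ then gives $\mathcal R(L,Z)\succeq0$, that is,
$$Y:=L_1Z^{-1}L_1^*\preceq I+L_2Z^{-1}L_2^* . \tag{4}$$

Put $W=I+|X|$. Since $F_1,F_2$ are contractions, $L_1^*L_1\preceq W+Z$ and $L_2^*L_2\preceq W-Z$. Replace $L_k$ by $L_kW^{-1/2}$ and $Z$ by $W^{-1/2}ZW^{-1/2}$. This leaves (4) unchanged, and the claim becomes $|\det L_1|\le1$.

We now have $\|Z\|\le1$, together with $L_1=O_1(I+Z)^{1/2}$ and $L_2=O_2(I-Z)^{1/2}$ for some contractions $O_1,O_2$. Thus (4) reads
$$Y=O_1(Z^{-1}+I)O_1^*\preceq I+O_2(Z^{-1}-I)O_2^* .$$

Any contraction $O$ and Hermitian $H$ satisfy $\nu_k(OHO^*)\le\max(\nu_k(H),0)$. Also, $Y$ has the inertia of $Z$, and all eigenvalues of $Z^{-1}$ have modulus at least one. The inequality in the last display therefore gives
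$$0<\nu_k(Y)\le1+\big(\nu_k(Z^{-1})-1\big)=\nu_k(Z^{-1})\qquad\text{for }k\le n_+(Z),$$
and the equality gives
$$0<\nu_k(-Y)\le\nu_k(-Z^{-1})-1\qquad\text{for }k\le n_-(Z).$$
Multiplying these bounds yields $|\det Y|\le|\det Z^{-1}|$, which is $|\det L_1|\le1$. ∎

**Lemma 2.** *Let $\mu\ge0$, and let $J$ be a nonempty index set containing every $j$ with $\lambda_j=\mu$. The principal submatrix $S_J$ satisfies*
$$\mathsf G(\det S_J)\le\prod_{j\in J}\big(1+|\lambda_j-\mu|\big)\prod_{j\notin J}\Big(1+\frac1{|\lambda_j-\mu|}\Big).$$

*Proof.* Let $M=\Lambda-\mu I$. By (1) and As. 2,
$$M-AMA^\top=I-\mu(I-AA^\top)\preceq I. \tag{5}$$
Let $E$ have as columns the coordinate vectors $e_j$ with $j\notin J$, and let $X=(E^\top ME)^{-1}$. Write $M=EX^{-1}E^\top+M_+-M_-$, where $M_\pm\succeq0$ are the positive and negative parts of $M$ on $J$. Then (5) implies
$$EX^{-1}E^\top-AEX^{-1}E^\top A^\top\preceq\tilde Q:=I+M_-+AM_+A^\top .$$
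Since $\tilde Q\succeq I$, the matrices $F_1=\tilde Q^{-1/2}E$ and $F_2=\tilde Q^{-1/2}AE$ are contractions, and $\mathcal R(F,X)\succeq0$. Moreover,
$$\det\tilde Q\le\det(I+M_-)\det(I+AM_+A^\top)\le\prod_{j\in J}\big(1+|\lambda_j-\mu|\big).$$

Let $\tilde S=(I-zA)^{-1}\tilde Q(I-zA)^{-*}\succeq S$. The matrix $\Psi$ of Lemma 1 equals $E^\top\tilde S^{-1}E\succ0$. Jacobi's identity for complementary minors gives
$$\det S_J\le\det\tilde S_J=\det\tilde S\,\det\Psi .$$
Since $\mathsf G(\det\tilde S)=\det\tilde Q$, Lemma 1 completes the proof. ∎

**Construction of the filter.** Let $J(\mu)=\{j:|\lambda_j-\mu|\le1/4\}$. When this set is nonempty, put $\phi_\mu=4^{|J(\mu)|-1}\det S_{J(\mu)}$. All eigenvalues of $S_{J(\mu)}$ are at least $1/4$, so the largest is at most $\phi_\mu$. Also, $4(1+d)\le5$ for $0\le d\le1/4$. For every $i\in J(\mu)$, Lemma 2 therefore yields
$$f_i\le\phi_\mu,\qquad \mathsf G(\phi_\mu)\le\big(1+|\lambda_i-\mu|\big)\prod_{j\ne i}\kappa(|\lambda_j-\mu|). \tag{6}$$

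For each distinct eigenvalue $\mu$, use (F2) to choose $p_\mu$ with $\langle|p_\mu|^2\phi_\mu\rangle\le\mathsf G(\phi_\mu)+\epsilon$. Interpolating their coefficients gives an STVF, and (3) and (6) give the claim.

If the noise covariance is $Q\preceq I$, the inequality in (5) still holds and the spectral density is at most $S$, so the same argument applies. ∎

## C Proof of Proposition 1

**Finite memory.** We use the classical link between prediction errors and past–future information. Errors depend only on second moments, so we may take the process Gaussian.

For an index set $J$, let $x^{(j)}$, $j\in J$, be independent copies of the process. The scalar series $y_t=|J|^{-1/2}\sum_{j\in J}e_j^\top x_t^{(j)}$ has density $f_J=|J|^{-1}\sum_{j\in J}f_j$. Let $\varepsilon_k$ be its prediction error from $k$ past values, which decreases to $\mathsf G(f_J)$. The chain rule, data processing and the Markov property give
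$$\frac12\sum_{k=0}^T\log\frac{\varepsilon_k}{\mathsf G(f_J)}=\mathrm I(y_0,\dots,y_T;\,y_{<0})\le|J|\,\mathrm I(x_0;x_{-1})=\frac{|J|}2\log\det C,$$
where $\mathrm I$ denotes mutual information. Hence $\varepsilon_T\le\mathsf G(f_J)(\det C)^{|J|/(T+1)}$. Taking $J=\{i\}$ and interpolating proves (a).

**Lipschitz responses.** Let $q_\mu$ minimize $\langle|q|^2f_{J(\mu)}\rangle$ over real polynomials of degree at most $T$ with $q(0)=1$. Set $q_\mu=1$ if $J(\mu)$ is empty. This choice is piecewise constant in $\mu$.

For $i\in J(\mu)$, the preceding bound and (6) give $\langle|q_\mu|^2f_{J(\mu)}\rangle\le\frac52B_i$. Since $f_i\le mf_{J(\mu)}$ and $f_{J(\mu)}\ge1/4$, we obtain
$$\langle|q_\mu|^2f_i\rangle\le\tfrac52mB_i,\qquad \langle|q_\mu|^2\rangle\le10B_i .$$

Define $p_\lambda=2\int_{\lambda-1/4}^{\lambda+1/4}q_\mu\,d\mu$. By convexity, $\langle|p_{\lambda_i}|^2f_i\rangle\le\frac52mB_i$. By Parseval's identity, the coefficient vector of $p_\lambda$ is Lipschitz in $\lambda$ with constant $4\sqrt{10}\max_i\sqrt{B_i}\le13\max_i\sqrt{B_i}$.

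Finally, replace the coefficients by their Bernstein polynomials on the prescribed interval. These preserve the Lipschitz constant and converge uniformly, so a large enough order proves (b). ∎

## D Proof of Theorem 2

### D.1 A formula for the error

By polar decomposition, the solutions of (1) are the matrices $A=(\Lambda-I)^{1/2}U\Lambda^{-1/2}$ with $U$ orthogonal. Put $\rho_j=(1-1/\lambda_j)^{1/2}<1$ and $D=\operatorname{diag}(\rho_j)$. Then $A=\Lambda^{1/2}DU\Lambda^{-1/2}$ has spectral radius below one. It is admissible exactly when
$$R:=\Lambda-U^\top(\Lambda-I)U\succeq0 .$$

Fix $i$. For any orthogonal $U$ and $|z|\le1$, define the vector $\zeta(z)$ and the scalar $s(z)$ by
$$\zeta_i=1,\qquad \zeta_j=z\rho_j(U\zeta)_j\quad(j\ne i),\qquad s=(U\zeta)_i .$$
This system has a unique solution because $\|D\|<1$. On the circle, $\|U\zeta\|=\|\zeta\|$ gives
$$1-|s|^2=\sum_{j\ne i}\frac{|(U\zeta)_j|^2}{\lambda_j}\ge0 . \tag{7}$$

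Let $\Omega=I-zDU$. Then $\Omega\zeta=(1-z\rho_is)e_i$. Equation (1) gives $S=(I-zA)^{-1}\Lambda+\Lambda(I-zA)^{-*}-\Lambda$, and $(I-zA)^{-1}$ has the same diagonal as $\Omega^{-1}$. Therefore
$$f_i=\frac{\tau}{|1-z\rho_is|^2},\qquad \tau:=\lambda_i-(\lambda_i-1)|s|^2=\zeta^*R\zeta,\qquad \mathcal E_i^\star=\mathsf G(\tau). \tag{8}$$
The last equality holds because $1-z\rho_is$ is analytic and zero-free on the closed disc and equals $1$ at the origin. It also follows that $f_i=[\Omega^{-*}R\,\Omega^{-1}]_{ii}$.

### D.2 Upper bound

Take $\theta\in\{\lambda_i,\lambda_i-1\}$ with $\theta>0$. Put $m_j=\lambda_j-\theta$ and $M=\operatorname{diag}(m_j)$, so that $R=M-U^\top(M-I)U$. Expanding both sides shows that, for all complex $a,b$,
$$\theta\big(m_j|a|^2-(m_j-1)|b|^2\big)+\lambda_jm_j(m_j-1)|a-\rho_jb|^2=\lambda_j\,|m_j\rho_ja-(m_j-1)b|^2 .$$
Sum this over $j$ with $a=y_j$ and $b=z(Uy)_j$, for an arbitrary vector $y$. On the circle we obtain
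$$\theta R+\Omega^*\Delta\Omega=L^*\Lambda L,\qquad \Delta=\Lambda M(M-I),\quad L=MD-z(M-I)U .$$

Here $\Delta_{ii}=0$, and separation gives $\Delta_{jj}>0$ for $j\ne i$. Expand $\det(\theta\,\Omega^{-*}R\,\Omega^{-1}+\Delta)$ in principal minors of the first summand. All terms are nonnegative, and keeping one of them gives
$$\theta f_i\prod_{j\ne i}\Delta_{jj}\le\det\Lambda\,\frac{|\det L|^2}{|\det\Omega|^2}. \tag{9}$$

Dividing row $j$ of $L$ by $c_j=\max(|m_j|\rho_j,|m_j-1|)$ leaves $O_1-zO_2$ with $O_1,O_2$ contractions. The generalized Schur decomposition makes both triangular by unitary equivalence, with diagonal entries of modulus at most one. So (F1) gives $\mathsf G(|\det L|)\le\prod_jc_j$.

Since $\lambda_ic_i^2=\theta$ and $\mathsf G(|\det\Omega|)=1$, taking geometric means in (9) yields
$$\mathcal E_i^\star\le\prod_{j\ne i}\frac{c_j^2}{m_j(m_j-1)}=\prod_{j<i}\frac{m_j\rho_j^2}{m_j-1}\ \prod_{j>i}\frac{m_j-1}{m_j}.$$
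To evaluate the maxima, we used $1<m_j\le\lambda_j$ for $j<i$ and $m_j<0$ for $j>i$.

For $\theta=\lambda_i$, the right side is $\Pi_i^-\Pi_i^+\prod_{j<i}d_{ij}^2/(d_{ij}^2-1)$. The extra product is empty for $i=1$. In general it is at most $\prod_{k\ge1}4k^2/(4k^2-1)=\pi/2$.

For $i=N$ and $\lambda_N>1$, the choice $\theta=\lambda_N-1$ gives $\mathcal E_N^\star\le\Pi_N^+$. If $\lambda_N=1$, both sides equal $1$.

### D.3 Lower bound

The idea is to couple component $i$ to the stronger components at low temporal frequencies, and to the weaker ones at high temporal frequencies. The two losses then multiply.

**One-sided couplings.** Take an index set $\mathcal I\ni i$. Let $(\alpha_j,\beta_j)=(\lambda_j,\lambda_j-1)$ for $j\in\mathcal I\setminus\{i\}$, and choose $\lambda_i-1\le\beta_i<\alpha_i\le\lambda_i$. These numbers interlace strictly. Let $V$ be given by (F5), extended by the identity outside $\mathcal I$, and form $\zeta,s,\tau$ with $U=V$. Then $\zeta$ is supported on $\mathcal I$, and on the circle
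$$|r^\top\zeta|^2=\sum_{j\in\mathcal I}\big(\alpha_j|\zeta_j|^2-\beta_j|(V\zeta)_j|^2\big)=\alpha_i-\beta_i|s|^2\le\tau .$$

Let $D'$ and $V'$ be the restrictions to $\mathcal I\setminus\{i\}$, and let $n=|\mathcal I|-1$. By Cramer's rule, $r^\top\zeta=p/q$, where $q=\det(I-zD'V')$ and $\deg p\le n$. We have $\mathsf G(|q|)=1$ and $p(0)=r_i$. If $i=\min\mathcal I$ and $\alpha_i=\lambda_i$, then (F1) and (F5) give
$$\mathsf G(\tau)\ge r_i^2=(\alpha_i-\beta_i)\prod_{j\in\mathcal I\setminus\{i\}}\Big(1+\frac1{d_{ij}}\Big). \tag{10}$$

Suppose instead that $\mathcal I=\{1,\dots,i\}$ and $\beta_i=\lambda_i-1$. Orthogonality gives $|\det V'|=V_{ii}>0$. So $q$ has degree $n$, and its leading coefficient has modulus $V_{ii}\prod_{j<i}\rho_j$. As $z\to\infty$, we have $\zeta\to V^\top e_i/V_{ii}$, and hence $p/q\to\tilde r_i/V_{ii}$. Applying (F1) to the leading coefficient of $p$ gives
$$\mathsf G(\tau)\ge\tilde r_i^2\prod_{j<i}\rho_j^2=(\alpha_i-\beta_i)\,\Pi_i^+ . \tag{11}$$

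When $\mathcal I$ contains all indices and $\alpha_i-\beta_i=1$, the choice $U=V$ has $R=rr^\top\succeq0$. Then (10) and (11) prove $\mathcal W_1\ge\Pi_1^-$ and $\mathcal W_N\ge\Pi_N^+$.

**Combining the two sides.** For general $i$, we construct two such matrices:

- $V_+$ on $\{1,\dots,i\}$, with $(\alpha_i,\beta_i)=(\lambda_i-\frac12,\lambda_i-1)$;
- $V_-$ on $\{j\ge i:\lambda_j\ge\lambda_i/2\}$, with $(\alpha_i,\beta_i)=(\lambda_i,\lambda_i-\frac12)$.

Denote their functions by $s_\pm$ and $\tau_\pm$. Suppose $k\ge1$ eigenvalues lie below $\lambda_i/2$. Then $\lambda_i/2>k$, so their distances from $\lambda_i$ are at least $k,k+1,\dots,2k-1$. Their factors in $\Pi_i^-$ thus multiply to at most $2$. By (10) and (11),
$$\mathsf G(\tau_+)\ge\Pi_i^+/2,\qquad \mathsf G(\tau_-)\ge\Pi_i^-/4 . \tag{12}$$

Let $\Sigma$ be diagonal, with entries $1$ for $j\le i$ and $-1$ for $j>i$. Set $U=V_+\Sigma V_-$. Let $\Lambda'$ be diagonal, with entries $\lambda_j$ for $j<i$, $\lambda_i-\frac12$ at $i$, and $\lambda_j-1$ for $j>i$. Then
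$$V_+^\top(\Lambda-I)V_+\preceq\Lambda',\qquad \Sigma\Lambda'\Sigma=\Lambda',\qquad V_-^\top\Lambda'V_-\preceq\Lambda .$$
Hence $U$ defines an admissible $A$.

The two index sets share only $i$. Solving the equations for $\zeta$, first for $j>i$ and then for $j<i$, gives $s(z)=s_+(z)s_-(-z)$. Since $|s_\pm|\le1$,
$$\tau(z)\ge\max\{\tau_+(z),\tau_-(-z)\}. \tag{13}$$

**Frequency localization.** Let $V$ be the nontrivial block of $V_+$ or $V_-$. Consider the symmetric part of its Cauchy matrix $\mathcal C_{jk}=1/(\alpha_k-\beta_j)$. Its diagonal entries are at least $1$. With $d=d_{jk}$, an off-diagonal entry has modulus $1/(d^2-1)$ if $j,k\ne i$. Otherwise its modulus is $\frac{3/4}{(d+1)(d-1/2)}\le1/(d^2-1)$.

Each off-diagonal absolute row sum is thus strictly below $2\sum_{k\ge1}1/(4k^2-1)=1$, so $\mathcal C+\mathcal C^\top\succ0$. By (F5), $V$ is similar to $H\mathcal CH$ with $H=\operatorname{diag}(\sqrt{r_j\tilde r_j})$. All eigenvalues of $V$ therefore have positive real part.

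Now let $|z|=1$ and $\operatorname{Re}z<0$, and let $\zeta,s$ correspond to $V$. Using normality of $V$, the bound $(1-\rho_j)^2\le1/\lambda_j$ and (7), we get
$$(\operatorname{Re}z)^2\|\zeta\|^2\le\|(V-\bar zI)\zeta\|^2=|s-\bar z|^2+\sum_{j\ne i}(1-\rho_j)^2|(V\zeta)_j|^2\le|s-\bar z|^2+1-|s|^2\le4 .$$
Every index involved has $\lambda_j\ge\lambda_i/2$. So (7) gives
$$\tau_\pm=1+(\lambda_i-1)(1-|s_\pm|^2)\le1+2\|\zeta\|^2\le9/(\operatorname{Re}z)^2 .$$
Since $\langle\log|\operatorname{Re}z|\rangle=-\log2$, the left half-circle contributes at most $\log6$ to each $\langle\log\tau_\pm\rangle$.

Finally, use the first term of (13) on the right half-circle and the second term on the left. Together with (12), this gives
$$\mathcal E_i^\star=\mathsf G(\tau)\ge\frac{\mathsf G(\tau_+)\,\mathsf G(\tau_-)}{36}\ge\frac{\Pi_i^+\Pi_i^-}{288}.$$
∎

## E Proof of Theorem 3

By $1$-separation, (F5) gives an orthogonal $U$ with $U^\top(\Lambda-I)U=\Lambda-rr^\top$. Taking traces shows that $r\ne0$. The matrix $A=(\Lambda-I)^{1/2}U\Lambda^{-1/2}$ is admissible, and $I-A^\top A$ has rank one. Since $A$ is square, so does $I-AA^\top$.

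Fix $i$ and use the notation of Lemma 2 with $J=\{i\}$ and $\mu=\lambda_i$. Then $\tilde Q=I$, $F_1=E$ and $F_2=AE$. With $L_1,L_2$ from (F3), Jacobi's identity gives $\mathcal E_i^\star=\det(L_1^*L_1)$.

By (5), $\mathcal R(F,X)=\lambda_i(I-AA^\top)$ has exactly one positive eigenvalue. So (F4) gives $n_-(\mathcal M(F,X))=(N-1)+1-N=0$. We may thus write $\mathcal M(F,X)=[H_1,H_2]^*[H_1,H_2]$, which implies
$$\Psi=(H_1-zH_2)^*(H_1-zH_2),\qquad H_1^*H_1=I-X .$$

Both $(H_1-zH_2)(L_1-zL_2)^{-1}$ and $(F_1-zF_2)(L_1-zL_2)^{-1}$ are analytic on the closed disc and isometric on the circle. By the maximum principle, they are contractions at $z=0$. Therefore $L_1^*L_1\succeq I-X$ and $L_1^*L_1\succeq I$, so $\nu_k(L_1^*L_1)\ge\max\{1,\nu_k(I-X)\}$ for every $k$. Multiplying over $k$,
$$\mathcal E_i^\star\ge\prod_{j\ne i}\max\Big\{1,\,1-\frac1{\lambda_j-\lambda_i}\Big\}=\Pi_i^- .$$

Summing logarithms over $i$ gives the lower bound $\Gamma$. Summing the logarithms of (2) gives the upper bound $2\Gamma$. ∎
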